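\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}

\begin{document}
\title{\bf Undecidability of stability for a network of batch-size-dependent service queues with marked discrete-time Markovian arrival process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} For a single bulk-service queue with Markovian arrivals, stability is settled by comparing two rates. We show that no effective criterion exists for networks of such queues. We construct a single-class, first-come first-served network with ten stations, infinite buffers and every load below one. No algorithm can decide, from the rational matrices of the marked discrete-time Markovian arrival process feeding it, whether this network has a stationary distribution. Six of the stations have unlimited batch capacity and serve small batches faster per customer than large ones. Customers enter in four streams, each with a fixed law, so that only the dependence between the streams varies. We also give a stable feedforward network of four stations with finite capacities for which it is undecidable, given the arrival process, whether a particular stationary server-content probability is zero.

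\vspace{.2cm}
\noindent{\bf Keywords:} Batch-size dependent, Counter machine, General bulk service, Markovian arrival process, Queueing network, Stability, Undecidability.

\section{Introduction}
Under the general bulk service rule of Neuts \cite{neuts}, a server waits for at least $a$ customers and takes at most $b$ of them together. In packet transmission, group screening and computation on graphics processors, the time needed for a batch depends on its size, and the input is often correlated. Claeys et al.\ \cite{claeys} treated both features in discrete time. Gupta, Kumar, Pradhan and Barbhuiya \cite{gupta}, whose work is our starting point, studied the D-$MAP/G_n^{(a,b)}/1$ queue, fed by a discrete-time Markovian arrival process (D-MAP). They expressed the joint distribution of queue and server content through the roots of a characteristic equation. In their model the correlation affects this distribution, but it does not enter the stability condition $\lambda^*/(b\mu_b)<1$. Servers of unlimited capacity with Poisson input were analyzed by Inoue \cite{inoue} and Takine \cite{takine}.

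In applications such servers are parts of a network, and the first question about a network is whether it has a steady state. For single-class networks with individual service, it suffices that every load be below one, even for correlated input (Baccelli and Foss \cite{bf}, Dai \cite{dai}). Dai and Li \cite{daili} showed how stability results carry over to networks with finite batch capacities. With several customer classes the load condition can fail (Kumar and Seidman \cite{ks}, Rybko and Stolyar \cite{rs}, Bramson \cite{bramson}), and Dai et al.\ \cite{llm} recently found such a failure for batching servers. Dai, Hasenbein and Vande Vate \cite{dhv} gave a multiclass priority network whose stability depends on the distributions as well as on their means.

The closest earlier results concern decidability. Gamarnik \cite{g02} used counter machines to prove that stability is undecidable for constrained random walks and for queues under a class of generalized priority policies. He later proved a similar result for stationary distributions of constrained random walks \cite{g07}. Gamarnik and Katz \cite{gk} proved undecidability for deterministic multiclass networks under static buffer priorities, allowing finite buffers and zero service times. In those queueing models the computation is carried out by customer classes and a scheduling policy.

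In this paper we prove undecidability with one class and no scheduling decisions. The network is fixed, its buffers are infinite and its service times are positive. The input is a marked D-MAP which feeds four stations, with at most two arrivals per station in a slot. Each of the four streams has the same law in all instances. Thus dependence between the streams can by itself destroy stability, and no algorithm can tell when it does. The construction uses exact timing, unlimited batch capacity at six stations, and a mean service time per customer that is larger for large batches. The last feature also occurs in Example 2 of \cite{gupta}.

The use of counter machines is taken from \cite{g02}. Here, however, the finite control lies in the arrival process, which cannot observe the queues. It therefore guesses a computation at random, and a station with the $(2,3)$ rule checks the guess. A correct guess of a halting computation changes the timing of only a few customers. A feedback loop turns this change, however rare, into an infinite mean return time. Loss of positive recurrence through random multiplicative growth is known in other queueing models; see MacPhee et al.\ \cite{mmpp}.

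Section \ref{model} describes the network and its input, and Section \ref{analysis} contains the preparatory lemmas. The main theorem is proved in Section \ref{main}. Section \ref{special} treats light loads and a feedforward network, and Section \ref{perf} treats large finite capacities. Section \ref{num} gives numerical examples and Section \ref{concl} concludes.

\section{Model description, assumptions and notations}\label{model}
We consider finitely many single-server stations with infinite buffers, operating at times $t=0,1,2,\dots$.
\begin{itemize}
\item {\bf Arrival process:} A marked D-MAP (cf.\ He and Neuts \cite{hn}) is a finite family of nonnegative matrices $\mathbf D_h$ whose sum is stochastic and irreducible. The entry $[\mathbf D_h]_{jk}$ is the probability that the phase moves from $j$ to $k$ while $h_i$ customers arrive at each station $i$. The external arrival rate at station $i$ is $\lambda_i$.
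\item {\bf Service rule:} Station $i$ has parameters $1\le a_i\le b_i\le\infty$. A free server which finds $n\ge a_i$ waiting customers takes the oldest $\min(n,b_i)$ as one batch. Otherwise it stays idle.
\item {\bf Service process:} Each service time is a positive integer, drawn independently when the batch starts. Its law depends on the station $i$ and the batch size $n$, and its mean is $S_{i,n}$.
\item {\bf Routing:} Each customer leaving $i$ independently joins $j$ with probability $P_{ij}$, and leaves the network with the remaining probability. The matrix $\mathbf P$ has spectral radius below one.
\item {\bf Order of events:} At time $t$, also called slot $t$, completed batches are routed and external arrivals join their queues. Free servers then start new batches, and the state is recorded.
\item {\bf Loads:} Put $(\alpha_i)=(\lambda_i)(\mathbf I-\mathbf P)^{-1}$ and
\[
s_i=\sup_{a_i\le n\le b_i}S_{i,n}/n,\qquad \rho_i=\alpha_is_i .
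\]
For finite $b_i$, the load $\rho_i$ is at least the usual traffic intensity $\alpha_iS_{i,b_i}/b_i$.
\end{itemize}
The state $X(t)$ consists of the phase and, for each station, the queue length, the batch size and the remaining service time. It is a Markov chain. We admit only states in which no idle server has $a_i$ or more waiting customers, and no remaining time exceeds the largest service time of its batch size. The number of customers in state $x$ is $|x|$. We call the network \emph{stable} if $X$ has a stationary distribution.

\subsection{The network}
Let $m\ge6$ and $1/\lambda\ge100$ be integers. Define
\[
\eps=\frac1{400(2m+1)},\qquad L=192m(2m+1),\qquad q=\frac1{20L},\qquad K=\frac{9600(2m+1)}{\lambda},
\]
so that
\begin{equation}\label{const}
L\eps=0.48m,\qquad qL=0.05,\qquad \lambda K\eps=24,\qquad m\lambda qK=2.5 .
\end{equation}
Let the random multiplier $W$ equal $K$ with probability $q$, and $4$ otherwise. The network $\cN(m,\lambda)$ has the following $m+4$ stations.
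\begin{center}
\begin{tabular}{|c|c|l|l|}\hline
station & $(a,b)$ & service time for size $n$ & next station\\\hline
$1,\,2$ & $(1,1)$ & $1$ & $3$\\
$3$ & $(2,3)$ & $1$ if $n=2$; \ $2$ if $n=3$ & $5$\\
$4$ & $(1,1)$ & $2$ & $5$\\
$5\le j<m+4$ & $(1,\infty)$ & $2$ if $n\le6$; \ $nW$ if $n\ge7$ & $j+1$\\
$m+4$ & $(1,\infty)$ & $2$ if $n\le6$; \ $nW$ if $n\ge7$ & $4$ or exit, equally likely\\\hline
\end{tabular}
\end{center}
We call stations $5,\dots,m+4$ the \emph{line}, and the line together with station 4 the \emph{loop}. Service times are stochastically nondecreasing in $n$ and never exceed $Kn$. In particular, only finitely many states have a given number of customers.

\subsection{The arrival process of a counter machine}
A two-counter machine $\cM$ is a finite list of labelled instructions of three kinds:
\begin{itemize}
\item increase counter $j$ by one and go to a given label;
\item if counter $j$ is zero go to a given label, and otherwise decrease it by one and go to another given label;
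\item halt.
\end{itemize}
No algorithm decides whether a given machine halts when started at its initial label with both counters zero (Minsky \cite{minsky}).

Consider words over the six letters $\inc_j,\dec_j,\zero_j$, $j=1,2$. A word is \emph{accepted} if it consists of $\zero_1\zero_2$ followed by the letters of a path through the program from the initial label to a halt instruction. An increment contributes $\inc_j$, and the two branches of a test contribute $\zero_j$ and $\dec_j$. Counter values are ignored here, so a deterministic finite automaton recognizes the accepted words.

The arrival process $\cA(\cM)$ alternates between \emph{rests} and \emph{runs}. Put $r=1/(62/\lambda-28)$. In each slot of a rest, one customer arrives at station 3 with probability $r$. Independently, the rest ends after that slot with probability $r$. The phase is $0$ when the next slot belongs to a rest.

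For each run, symbols are drawn uniformly from the six letters and a stop symbol until the stop symbol appears. This gives a word $w_1\cdots w_k$. Put $z=2k+2$. The run occupies slots numbered $1,\dots,z+14$ and has the following arrivals.
\begin{itemize}
\item Stations 1 and 2 each receive one customer in every slot, except as prescribed by the letters.
\item The letter $w_i$ acts in slot $2i+1$. For $\inc_j$, station $j$ receives two customers. For $\dec_j$ and $\zero_j$, it receives none. For $\zero_j$, one customer also arrives at station 3 in slot $2i+2$.
\item Four customers, the \emph{probes}, arrive at station 5 in consecutive slots. By the toss of a fair coin they are \emph{early}, in slots $z+5,\dots,z+8$, or \emph{late}, in slots $z+11,\dots,z+14$.
\item One more customer, the \emph{spoiler}, arrives at station 3, either early in slot $z+2$ or late in slot $z+8$. If the word is not accepted, the spoiler is early exactly when the probes are early. If the word is accepted, the spoiler is early exactly when the probes are late.
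\end{itemize}
The symbols can be drawn as they are needed. The phase then records only the state of the automaton, the last symbol, the coin and a bounded slot count. Keeping the phases accessible from $0$, we obtain an irreducible marked D-MAP with rational matrices computable from $\cM$. At most four customers arrive in any slot.

The machine affects only the spoiler. Given the word, the spoiler is early with probability $1/2$ for every machine. Hence \emph{the law of each of the four arrival streams does not depend on $\cM$}.

Each letter occurs once per word on average, so a run has mean length $28$. A rest and a run together last $62/\lambda$ slots on average and bring $27,27,4,4$ customers on average to stations $1,2,3,5$. The total arrival rate is therefore $\lambda$. Since $\alpha_4=\lambda$ and $\alpha_j=2\lambda$ in the line,
\begin{equation}\label{loads}
\rho_1+\rho_2+\rho_3+\rho_4<4\lambda,\qquad
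\rho_j<2\lambda(4+qK)=8\lambda+\frac5m<0.92\quad(j\ge5).
\end{equation}

\section{Analysis of the model}\label{analysis}
We begin with a bound of Wald type. It holds in any network of Section \ref{model} whose service times are at most $Kn$.

\begin{lemma}\label{wald}
Let $\cI$ be a set of stations with $\sum_{i\in\cI}\rho_i<1$, and let $\sigma$ be the first time at which all of them are idle. There is a constant $c$ such that $\E_x\sigma\le c(1+|x|)$ for every $x$.
\end{lemma}
\begin{proof}
Put $\sigma_n=\min(\sigma,n)$, and let $A_i(t)$ count the external arrivals at $i$ up to time $t$. By the Poisson equation for the phase chain, $A_i(t)-\lambda_it$ differs from a martingale by a bounded term. Thus $\E A_i(\sigma_n)\le\lambda_i\E\sigma_n+c_1$.

Let $y_i<\infty$ be the mean number of all arrivals at $i$ at times $1,\dots,\sigma_n$. The event $\{t\le\sigma_n\}$ is determined before the routing choices and service times of time $t$ are drawn. Hence
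\[
y_i\le\lambda_i\E\sigma_n+c_1+\sum_j(|x|+y_j)P_{ji}.
\]
As $(\mathbf I-\mathbf P)^{-1}$ is nonnegative, $y_i\le\alpha_i\E\sigma_n+c_2(1+|x|)$. Every slot before $\sigma_n$ is covered by a service in $\cI$, which was either in progress at time 0 or started later. Therefore
\[
\E\sigma_n\le K|x|+\sum_{i\in\cI}s_i(|x|+y_i)\le\Big(\sum_{i\in\cI}\rho_i\Big)\E\sigma_n+c_3(1+|x|).
\]
Rearrange and let $n\to\infty$.
\end{proof}

We shall also use the following standard consequence of geometric trials.
\begin{itemize}
\item[(F)] Suppose that a Markov chain enters a fixed finite set, at a positive time of finite mean, from every state. Then any state that is accessible from all states is reached, and returned to, in finite mean time.
\end{itemize}
Let $o$ be the empty state with phase $0$, and put $\tau=\min\{t\ge1:X(t)=o\}$. The phase and stations 1, 2, 3 form a Markov chain by themselves. A \emph{regeneration time} is a time at which these three stations are empty and the phase is $0$.

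\begin{lemma}\label{regen}
The state $o$ is accessible from every state. The intervals between regeneration times are independent and identically distributed, with finite mean.
\end{lemma}
\begin{proof}
With positive probability the phase reaches $0$ and stays there without arrivals, while every customer leaving station $m+4$ exits. The network then empties, except possibly for one customer at station 3. One further arrival during the rest releases that customer. For the second assertion, apply Lemma \ref{wald} with $\cI=\{1,2,3\}$. These stations hold at most one customer when all are idle, so (F) applies to their chain.
\end{proof}

\subsection{Stations 1 and 2 as counters}
For $j=1,2$, let $c_j(t)$ be the number waiting at station $j$ at the end of slot $t$. If $h$ customers arrive there in slot $t$, then
\[
c_j(t)=\max\{c_j(t-1)+h-1,\,0\},
\]
and a customer moves to station 3 at time $t+1$ exactly when $c_j(t-1)+h\ge1$. During a run, therefore, $\inc_j$ raises $c_j$ by one, the letters $\dec_j$ and $\zero_j$ lower it by one if it is positive, and nothing else changes it.

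Call a run \emph{correct} if $c_j>0$ just before each $\dec_j$ and $c_j=0$ just before each $\zero_j$. In a correct run with an accepted word, the first two letters certify that both counters are zero. The remaining letters then follow the true computation of $\cM$, so $\cM$ halts.

Call a run \emph{successful} if it begins with stations 1, 2, 3 empty, is correct, has an accepted word and has early probes. If $\cM$ halts, its computation supplies such a word. In that case each interval between regeneration times contains a successful run with a fixed positive probability.

\subsection{Output of station 3}
Let $Y(t)$ be the number of customers reaching station 5 at time $t$ from station 3 or from outside.

\begin{lemma}\label{check}
(i) If $\cM$ does not halt, then from any initial state $Y(t)+Y(t+1)\le5$ for all $t$ after the first visit of the phase to $0$.

(ii) In a successful run, $Y(t)=3$ in each of the four probe slots.
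\end{lemma}
\begin{proof}
Fix a run and use its slot numbers. For $2\le t\le z+14$, let $u_t$ be the number of customers reaching station 3 at time $t$. Then $u_t=2$, with three exceptions:
\begin{itemize}
\item $u_t=1$ after a letter $\dec_j$ in slot $t-1$ which finds $c_j=0$;
\item $u_t=3$ after a letter $\zero_j$ in slot $t-1$ which finds $c_j>0$;
\item $u_t=3$ when the spoiler arrives.
\end{itemize}
Exceptions occur only at even $t\ge4$. Hence any two consecutive values of $u_t$ sum to at least $3$.

In a successful run the spoiler is late, so $u_t=2$ for $2\le t\le z+7$. Station 3 then releases two customers in each of the slots $3,\dots,z+8$. This proves (ii).

For (i), note that if station 3 releases batches in two consecutive slots, the second has size two. So the bound holds when neither slot contains a probe. It remains to consider the probes of a run which starts after the phase has visited $0$.

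Suppose that a batch of three starts at a time $s$ with $2\le s\le z+12$. At least three customers arrive during its service, so another batch of three starts at $s+2$. By induction, station 3 releases exactly three customers in any two consecutive slots of $[s+1,z+15]$. Two slots contain at most two probes. It therefore suffices to find such an $s$ at least three slots before the first probe.

When the spoiler arrives, station 3 either starts a batch of three or is serving one that started a slot earlier. This gives the required $s$, unless the spoiler is late and the probes are early.

In that remaining case the word is accepted. Since $\cM$ does not halt, the run is not correct. Thus for some even $t\in[4,z]$ we have $u_t\in\{1,3\}$ and $u_{t-1}=u_{t+1}=2$. Suppose that no batch of three starts in $[2,z+1]$. Then the server is free at every time in $[3,z+1]$ and finds at most two customers. This excludes $u_t=3$. At time $t-1$ it finds exactly two and takes both. At time $t$ it finds one and stays idle, because $a_3=2$. At time $t+1$ it finds three, a contradiction. So a batch of three starts in $[2,z+1]$, as required.
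\end{proof}

\section{Stability of the network}\label{main}
\begin{theorem}\label{thm}
Let $\cN(m,\lambda)$ be fed by $\cA(\cM)$.
\begin{enumerate}
\item[(i)] If $\cM$ does not halt, then $\E_x\tau<\infty$ for every state $x$, and the network has a unique stationary distribution.
\item[(ii)] If $\cM$ halts, then the network has no stationary distribution.
\end{enumerate}
Consequently, no algorithm decides whether the ten-station network $\cN(6,1/100)$ is stable for a given marked D-MAP with rational matrices. This remains true when the law of each arrival stream is fixed and all loads are below $0.92$.
\end{theorem}

The last two assertions follow from (i), (ii), the bounds (\ref{loads}) and Minsky's theorem. We prove (i) and (ii) in turn.

\subsection{Proof when the machine does not halt}
Station 4 releases at most one customer in two consecutive slots. Let $T_4$ be the first time at which the phase is $0$. By Lemma \ref{check}, after $T_4$ station 5 receives at most six customers in any two consecutive slots.

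For $j=5,\dots,m+4$, let $T_j$ be the first time from $T_{j-1}$ on at which station $j$ is idle. Suppose that after $T_{j-1}$ this station receives at most six customers in any two consecutive slots. A batch which follows an idle slot contains the arrivals of one slot. A batch which follows a service of length two contains the arrivals of two slots. By induction, every batch started after $T_j$ has size at most six and lasts two slots. So after $T_j$ the next station of the line also receives at most six customers in any two consecutive slots.

Hence, from $T_{m+4}$ on, no batch in the line has size seven or more. Since $|X(t)|\le|x|+4t$, Lemma \ref{wald} with $\cI=\{j\}$ shows successively that $\E_xT_j$ and $\E_x|X(T_j)|$ are finite.

Let $\mathcal S$ be the set of states from which, almost surely, the line never has a batch of size seven or more in service. This set is closed, and $X(T_{m+4})\in\mathcal S$ almost surely. In $\mathcal S$, each station of the line has at most six customers in service and at most six waiting. The set $\mathcal F$ of states of $\mathcal S$ in which stations $1,\dots,4$ are idle is therefore finite.

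By Lemma \ref{wald} and (\ref{loads}), the mean time to reach $\mathcal F$ from $y\in\mathcal S$ is at most $c(1+|y|)$. So $\mathcal F$ is reached from $x$ in finite mean time. Lemma \ref{regen} and (F) give $\E_x\tau<\infty$ for every $x$. In particular $o$ is positive recurrent, and there is only one closed class. This proves (i).\qed

\subsection{Proof when the machine halts}
Station 4 breaks any group of customers into a regular stream. We first show that successful runs make station 5 gather this stream into large batches again.

Let $x$ be a state with phase $0$, with stations 1, 2, 3 empty and with $N=|x|$ customers. Tag these customers, all of whom are in the loop. A tagged customer \emph{returns} if it is at station 4 at time 0, or is sent there on its first departure from station $m+4$. A batch is \emph{large} if its size is at least $\eps N$. Throughout, $N$ is sufficiently large; in particular $\eps N\ge7$.

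At time $t$ there are at most $f(t)=N+4t$ customers. A customer present at a station of the loop at time $t$ leaves it by a time $t'$ with $f(t')\le(1+4K)^2f(t)$. Indeed, in the line it waits only for the current batch and its own, and at station 4 it needs at most $2f(t)$ slots. Put
\[
C_1=(1+4K)^{4m+2},\qquad C_2=C_1+K(1+4C_1).
\]
Every returning customer passes through station 4, and then through the whole line, by time $C_1N$. Every batch started by time $C_1N$ ends by time $C_2N$.

Let $\Gamma$ be the event that the following three statements hold.
\begin{enumerate}
\item[(a)] Every subinterval of $[0,C_2N]$ of length $\eps N/2$ contains a regeneration time and the four probe slots of a successful run.
\item[(b)] Every interval $(s,t]\subset[0,C_2N]$ with $t-s\ge\eps N$ contains at least $0.99\lambda(t-s)$ external arrivals.
\item[(c)] At least $0.49N$ tagged customers return.
\end{enumerate}
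Then $\Prob_x(\Gamma)\to1$ as $N\to\infty$, uniformly in $x$. To see this for (a), group the regeneration intervals into blocks, ending each block with the first interval that contains a successful run. The block lengths are independent and identically distributed with finite mean. The longest of the first $C_2N+1$ blocks is therefore $o(N)$ in probability. Statement (b) follows from the strong law for the arrival process. The probabilities of (a) and (b) depend on $x$ only through $N$. Statement (c) follows from Chebyshev's inequality for the binomial distribution.

\begin{lemma}\label{volume}
On $\Gamma$, the large batches which start in the line at times $t\in[1,C_1N]$ with $t<\tau$ have total size at least $0.48mN$.
\end{lemma}
\begin{proof}
At time 0, each station of the line holds at most two groups: the batch in service and the waiting customers. The line never splits a group. So the tagged customers in the line make their first departures from station $m+4$ in at most $2m$ batches.

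The customers fed back from one such batch are served consecutively at station 4. They reach station 5 at times $s,s+2,\dots,s'$, with $s'\le C_1N$. Call such a sequence a \emph{train}. The customers at station 4 at time 0 form one more train. Thus at most $2m+1$ trains carry all the returning customers.

We claim that at most $4\eps N$ customers of a train are served at station 5 in batches that are not large. If $s'-s<14+\eps N/2$, the train has at most $\eps N$ customers and the claim holds. Otherwise (a) gives probe slots $t,\dots,t+3$ of a successful run inside $[s+14,\,s+14+\eps N/2]$. By Lemma \ref{check}(ii), any two consecutive slots among these bring seven customers to station 5, one of them from the train.

Some batch $B_0$ of size at least seven at station 5 starts by time $t+3$ and ends at or after time $t$. For if not, the server is free at $t$ or $t+1$ and starts a batch lasting two slots. Seven customers arrive during this service and form the next batch, which is a contradiction.

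Let $B_1,B_2,\dots$ be the following batches. The batch $B_0$ lasts at least 28 slots. If it ends by time $s'$, its last 14 slots bring seven customers of the train, so $B_1$ starts at once and has size at least seven. For $i\ge1$, if $B_i$ has size $n\ge7$ and ends by time $s'$, it lasts at least $4n$ slots. Then $B_{i+1}$ starts at once and has size at least $2n$.

Let $B_h$, $h\ge0$, be the last of these batches to start by time $s'$. It ends after $s'$. The customers of the train fall into three parts.
\begin{itemize}
\item Those served in $B_0$ or earlier arrived by time $t+3$, so there are at most $\eps N$ of them.
\item The sizes of $B_1,\dots,B_h$ at least double at each step. Those which are not large have total size below $2\eps N$.
\item All remaining customers are served in $B_{h+1}$. If it is not large, there are fewer than $\eps N$ of them.
\end{itemize}
This proves the claim.

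By (c), at least $0.49N-4(2m+1)\eps N=0.48N$ returning customers are served at station 5 in large batches. They remain in large batches at all $m$ stations of the line. These batches start in $[1,C_1N]$, and before $\tau$ because a tagged customer is still present. Summing over the stations proves the lemma.
\end{proof}

We now complete the proof of (ii). List the batches described in Lemma \ref{volume} in order of starting time, breaking ties by station number. Let $n_k$ be the size and $W_k$ the multiplier of the $k$th batch. Beyond the end of the list, put $n_k=0$ and let $W_k$ be further independent copies of $W$. Then $W_k$ is independent of $(n_1,\dots,n_k,W_1,\dots,W_{k-1})$.

Every listed batch has size at least $\eps N$, and $L\eps=0.48m$. So Lemma \ref{volume} gives $\sum_{k\le L}n_k\ge0.48mN$ on $\Gamma$. Let $\kappa$ be the first $k$ with $W_k=K$. Put $Z=n_\kappa$ if $\kappa\le L$, and $Z=0$ otherwise. Then
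\begin{align*}
\E_xZ&=q\sum_{k=1}^L\E_x[n_k;\,\kappa\ge k]\ \ge\ q\,\E_x\Big[\sum_{k=1}^Ln_k;\,\kappa>L\Big]\\
&\ge0.48\,mqN\,\big(1-qL-\Prob_x(\Gamma^c)\big).
\end{align*}
Here $qL=0.05$ and $Z\le(1+4C_1)N$. Hence there is $N_0$ such that
\begin{equation}\label{EZ}
\E_x[Z;\Gamma]\ge0.45\,mqN\qquad\text{whenever }N\ge N_0 .
\end{equation}
Let $\mathcal G$ be the set of states with phase $0$, with stations 1, 2, 3 empty and with at least $N_0$ customers. Put
\[
\gamma=\inf_{x\in\mathcal G}\frac{\E_x\tau}{|x|}\in[0,\infty].
\]

Fix $x\in\mathcal G$. On $\{Z>0\}$, the $\kappa$th batch starts at some time $\sigma<\tau$ and lasts $KZ$ slots. Let $\sigma'$ be the first regeneration time from $\sigma+(K-1)Z$ on, and put $\sigma'=\infty$ if $Z=0$. This is a stopping time, since a service time is drawn when the batch starts.

On $\Gamma\cap\{Z>0\}$, statement (a) and $Z\ge\eps N$ give $\sigma'<\sigma+KZ$. The batch is thus still in service at $\sigma'$, and $\sigma'<\tau$. Every external customer must pass through the station serving this batch. So nobody who arrived in $(\sigma,\sigma']$ has left, and (b) and (\ref{const}) give
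\[
|X(\sigma')|\ge0.99\lambda(K-1)Z\ge0.98\lambda KZ\ge N .
\]
In particular $X(\sigma')\in\mathcal G$. Also $\sigma'\ge Z$. The strong Markov property at $\sigma'$, followed by (\ref{EZ}) and (\ref{const}), yields
\begin{align*}
\E_x\tau&\ge\E_x\big[\sigma'+\gamma|X(\sigma')|;\ \sigma'<\tau,\ X(\sigma')\in\mathcal G\big]\\
&\ge(1+0.98\lambda K\gamma)\,\E_x[Z;\Gamma]\ \ge\ (0.45\,mq+1.1\,\gamma)\,|x| .
\end{align*}
Therefore $\gamma\ge0.45mq+1.1\gamma$, which forces $\gamma=\infty$. So $\E_x\tau=\infty$ for every $x\in\mathcal G$.

Finally, $\mathcal G$ is accessible from $o$: with positive probability, $N_0$ customers arrive and a regeneration time follows, while every customer leaving the line is fed back. Suppose that a stationary distribution exists. Then there is a positive recurrent class. It contains $o$ by Lemma \ref{regen}, and hence contains a state of $\mathcal G$. Mean hitting times within a positive recurrent class are finite, which is a contradiction. This proves (ii).\qed

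\section{Some special cases}\label{special}
\subsection{Lightly loaded stations}
By (\ref{loads}), all loads tend to zero as $m\to\infty$ and $\lambda\to0$. For each $\eta>0$, Theorem \ref{thm} therefore gives a fixed network, with all loads below $\eta$, for which stability is undecidable from the arrival process. The number of stations is of order $1/\eta$.

\subsection{A feedforward network with finite capacities}
Let $\cN_0$ consist of stations 1, 2, 3 as before and a modified station 5. This station has $(a,b)=(1,6)$ and serves every batch in two slots, after which the customers leave. All four stations are of the type studied in \cite{gupta}. Take $\lambda=1/100$.

\begin{theorem}
For every $\cM$, the network $\cN_0$ fed by $\cA(\cM)$ has a unique stationary distribution. The stationary probability that station 5 is serving six customers is positive if and only if $\cM$ halts.
\end{theorem}
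\begin{proof}
The loads sum to less than $4\lambda$, and $o$ is accessible from every state as in Lemma \ref{regen}. Lemma \ref{wald}, applied to all the stations, and (F) give a unique stationary distribution. Its support is the set of states accessible from $o$.

Start from $o$. If $\cM$ does not halt, station 5 receives at most five customers in any two consecutive slots, by Lemma \ref{check}(i). Its batches then never exceed five. If $\cM$ halts, a successful run occurs with positive probability. Station 5 starts a batch in one of the first two probe slots. By Lemma \ref{check}(ii), six customers arrive during that service, so the next batch has size six.
\end{proof}

For one station with rational data and phase-type or bounded service times, the method of \cite{gupta} writes the probabilities in terms of the roots of a polynomial with rational coefficients. Such expressions can be tested for equality with zero. Hence no algorithm can produce expressions of this kind for $\cN_0$ for all inputs. This does not preclude numerical approximation.

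\section{Performance measures}\label{perf}
The two cases of Theorem \ref{thm} remain distinguishable when all capacities are finite. Give the stations of the line a common capacity $b\ge7$, start the network in $o$, and define
\[
p_b(k)=\limsup_{t\to\infty}\frac1t\sum_{s=1}^t\Prob\big(|X(s)|\le k\big).
\]
Thus $p_b(0)$ is the long-run probability that the network is empty.

\begin{theorem}
If $\cM$ does not halt, then $p_b(k)$ is positive and independent of $b$, and it tends to one as $k\to\infty$. If $\cM$ halts, then $p_b(k)\to0$ as $b\to\infty$ for every $k$.
\end{theorem}
\begin{proof}
If $\cM$ does not halt, no batch exceeds six. The process is then the one in Theorem \ref{thm}(i), whatever the value of $b$.

If $\cM$ halts, every state $x$ has infinite mean return time when $b=\infty$. Started from $x$, the chains with capacities $b$ and $\infty$ can be coupled to agree up to time $(b-|x|)/4$. So the mean return time to $x$ under capacity $b$ tends to infinity with $b$. The long-run fraction of time spent in $x$ is at most the reciprocal of this mean. Summing over the finitely many states with $|x|\le k$ completes the proof.
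\end{proof}

\section{Numerical examples}\label{num}
\begin{example}
For $m=6$ and $\lambda=1/100$ we have $r=1/6172$, $q=1/299520$ and $K=12480000$. The loads, rounded to four decimals, are the same for every machine.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
station & $1,2$ & $3$ & $4$ & $5,\dots,10$\\\hline
load & $0.0044$ & $0.0062$ & $0.0200$ & $0.9133$\\\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
Let $\cM_0$ increase a counter forever, and let $\cM_1$ halt at once. No word is accepted for $\cM_0$. For $\cM_1$, only $\zero_1\zero_2$ is accepted, and this word has probability $1/343$. The table gives $Y(t)$ for a run with this word and early probes, starting with stations 1, 2, 3 empty. The probes occupy slots 11 to 14.
\begin{center}
\begin{tabular}{|l|ccccccc|}\hline
slot $t$ & 8 & 9 & 10 & 11 & 12 & 13 & 14\\\hline
$\cM_0$ (spoiler in slot 8) & 2 & 0 & 3 & 1 & 4 & 1 & 4\\
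$\cM_1$ (spoiler in slot 14) & 2 & 2 & 2 & 3 & 3 & 3 & 3\\\hline
\end{tabular}
\end{center}
The process $\cA(\cM_1)$ is obtained from $\cA(\cM_0)$ by moving one customer in $343\times62=21266$, on average, by six slots. The network of Example 1 is stable under $\cA(\cM_0)$ and has no stationary distribution under $\cA(\cM_1)$.
\end{example}

\section{Conclusion}\label{concl}
The rate condition for a single D-$MAP/G_n^{(a,b)}/1$ queue has no algorithmic counterpart for networks with marked Markovian input and unlimited batch capacities. This holds already for one single-class network of ten stations with all loads below one. With finite capacities, the vanishing of a stationary server-content probability is undecidable for four stations without feedback.

In the halting case we have shown that no stationary distribution exists; we do not claim that the chain is transient. The proofs use dependent arrival streams, deterministic timing for small batches, and large batches that are slower per customer. Whether stability remains undecidable for a single arrival stream, or for concave mean service times, is left open.

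\end{document}
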